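\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\IR}{\overline{\mathbb{I}}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Limit Theorems for Poisson-type Channels with Hidden Markov Renewal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information rate (MIR) of a Poisson-type channel is determined by the long-run averages of $\E[\lambda_t\ln\lambda_t]$ for two filtered intensities $\lambda$. Gehri, Engelmann and Koeppl found this average for fully observed Markov renewal processes (MrP) with regular kernel densities. We treat every coarse-graining of an irreducible recurrent MrP with countably many states and an absolutely continuous kernel, started at an output arrival. Neither regularity of the densities nor stability of the filter is assumed. If the mean recurrence time is finite, the average always converges in $(-\infty,\infty]$, and for finite output rate we give a formula for the limit. For channels without feedback we obtain the growth of the mutual information (MI) under a logarithmic moment condition, also in the null recurrent case, and an expansion up to $o(1)$ under second moment conditions. When the mean recurrence time, the output rate and the MIR are finite, the information density is asymptotically normal on the scale $\sqrt T$ if and only if one variable, defined on a single recurrence cycle, has finite variance. A leaky promoter with heavy-tailed inactive periods illustrates the results.
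\end{abstract}

\section{Introduction}
Counting processes with random intensity model photon detection and the synthesis of signalling molecules. The MI between their input and output trajectories is expressed through two filtered intensities \cite{liptser} and is usually estimated by simulation \cite{duso,reinhardt}. Gehri, Engelmann and Koeppl \cite{gehri} considered systems derived from an MrP. They gave an explicit limit for each term of the MIR, provided that the marginal system is again an MrP and has a regular kernel. The first proviso already fails for the output of a two-state promoter with leakage. For such history-dependent systems there is a numerical method, which assumes an ergodic filter of low dimension \cite{sinzger}. Related results concern entropy. They include almost sure and Gaussian limits for fully observed semi-Markov processes \cite{girardin}, a rate formula for finite unifilar hidden semi-Markov models \cite{marzen}, first-order theorems for stationary processes \cite{papangelou,barron}, distributional limits in infinite ergodic theory \cite{aaronson}, and central limit theorems (CLT) for finite hidden Markov chains under positivity conditions that make the filter contract \cite{holliday,han}.

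We prove limit theorems for countable hidden state spaces that use no contraction or ergodicity of the filter. They recover the limit theorem of \cite{gehri} and add second-order terms and fluctuations. To our knowledge, the scalar evolution equation, the two-term expansion and the exact criterion for the CLT are new for hidden MrPs. Several ideas are borrowed. Bounding the value of a revealed hidden state by an entropy is the idea behind Birch's bounds \cite{birch}, and the almost sure argument follows Breiman \cite{breiman}. Dyadic decompositions of almost additive functionals appear in \cite{legall,mathieu}. For exactly additive regenerative processes, the necessity of a finite cycle variance is due to Glynn and Whitt \cite{glynn}. The step that makes these tools applicable here is Theorem~\ref{thm:restart}.

\subsection{Definitions and problem statement}
Let $(\zeta_n,\tau_n)_{n\ge0}$, $\tau_0=0$, be an MrP on a countable set $E$ with internal filtration $\mathcal S$. Throughout, its semi-Markov kernel has a density $q$, and its embedded chain $P=\int_0^\infty q(t)\dd t$ is irreducible and recurrent. After the state space augmentation of \cite{gehri}, what is seen of a transition depends only on the state entered. A \emph{coarse-graining} is thus any map $\Pi\colon E\to E_{\mathrm M}\cup\{0\}$. A transition into $y$ is seen with mark $\Pi(y)$, or is unseen if $\Pi(y)=0$. The seen transitions form the marginal system, with filtration $\mathcal F^{\mathrm M}$.

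The output $Y$ counts the transitions into a nonempty set $J=\Pi^{-1}(J_{\mathrm M})$, $J_{\mathrm M}\subseteq E_{\mathrm M}$. Its arrival times are $s_1<s_2<\dots$, with $s_0=0$, and $\lambda$ is its $\mathcal F^{\mathrm M}$-intensity. With $\phi(x)=x\ln x$, the problem is to find
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\frac1T\int_0^T\E[\phi(\lambda_t)]\dd t .
\end{equation}
Theorem 4 of \cite{gehri} does so for $\Pi=\mathrm{id}$ and $J=\{z\}$. It assumes that every state has finitely many predecessors, and that each $q_{yz}$ is directly Riemann integrable (d.R.i.) or has an integrable Fourier transform.

The integral in \eqref{eq:limit} is the mean of
\begin{equation}\label{eq:A}
A_T=\int_0^T\ln\lambda_t\dd Y_t+Y_T-\int_0^T\lambda_t\dd t .
\end{equation}
For a communication system $X\to Y$ we use two coarse-grainings, which generate $\mathcal F^{XY}$ and $\mathcal F^Y$, and set $\iota=A^{XY}-A^Y$. We say that there is \emph{no feedback} if $X$ and $Y$ never jump together and the jumps of $X$ have the same intensities in $\mathcal F^{XY}$ as in $\mathcal F^X$. The input factors then cancel from the path densities, so $\iota_T$ is the information density and
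\begin{equation}\label{eq:MI}
\I(X_{[0,T]};Y_{[0,T]})=\E[\iota_T].
\end{equation}
Only this interpretation of $\iota$ needs the absence of feedback. The letter $Z$ stands for either $A$ or $\iota$.

Fix $o\in J$ and let $\zeta_0=o$. Other initial conditions are treated in Appendix~\ref{app:notes}. The times $0=R_0<R_1<\dots$ of the visits to $o$ cut the trajectory into i.i.d.\ \emph{cycles}. In general the marginal system does not reveal these times. Put
\begin{gather*}
R=R_1,\quad \pi_o=\E[R],\quad L=Y_R,\quad M=\sup_{t\le R}|Z_t|,\\
N_T=\max\{n\mid R_n\le T\},\quad U(T)=1+\E[N_T].
\end{gather*}
By recurrence, $\E[L]<\infty$ whenever $J$ is finite. If $\pi_o<\infty$, the output rate is $\E[L]/\pi_o$. For a functional $f$ of the trajectory, $f^{[n]}$ is the same functional of the trajectory after $R_n$, with the clock reset to zero. We write $\Ent$ for Shannon entropy and $\ell(a,b)=a\ln(a/b)-a+b\ge0$. The following standard fact is used repeatedly.

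\begin{lemma}[Exponential supermartingales {\cite[Ch.~VI, VIII]{bremaud}}]\label{lem:exp}
Let a non-explosive point process $(t_j,z_j)_{j\ge1}$ with countably many marks have predictable intensities $\lambda_t(z)$ in a filtration $\mathcal G$. Let $\mu_t(z)\ge0$ be predictable, with $\sum_z\mu_t(z)$ locally integrable a.s. Then
\[
\mathcal E_t(\mu)=\prod_{t_j\le t}\frac{\mu_{t_j}(z_j)}{\lambda_{t_j}(z_j)}\;
\exp\int_0^t\sum_z\big(\lambda_s(z)-\mu_s(z)\big)\dd s
\]
is a non-negative supermartingale. Hence it converges a.s., and $\Prob(\sup_t\mathcal E_t(\mu)>e^x\mid\mathcal G_0)\le e^{-x}$.
\end{lemma}

Taking $\mu=\lambda$ up to a stopping time starts the bound at that time.

\subsection{Outline}
Sec.~\ref{sec:restart} bounds the effect of restarting the filter and derives an evolution equation. Sec.~\ref{sec:limits} contains the limit theorems, and Sec.~\ref{sec:MI} draws the consequences for the MI. Sec.~\ref{sec:app} treats gene expression models. All proofs are in the appendix.

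\section{Filtering across hidden renewals}\label{sec:restart}
\subsection{Intensity and path density of the marginal system}
By Anderson's theorem \cite{cinlar}, the seen transitions form an MrP. Let $\tilde q(z,t)$ be its kernel density with the columns outside $\Pi^{-1}(z)$ set to zero. Let $\tilde g(z,t)$ be the vector of row sums of $\tilde q(z,t)$, and $S(t)$ the vector of survival functions. We recall the filter of \cite[Thm.~3]{gehri}. If $\theta$ is the conditional law of the state entered at the last seen transition and $u$ is the time elapsed since then, mark $z$ has intensity
\[
\lambda_t(z)=\langle\theta,\tilde g(z,u)\rangle/\langle\theta,S(u)\rangle .
\]
When this mark occurs, $\theta$ is replaced by the normalization of $\theta\tilde q(z,u)$. Thus $\lambda_t=\sum_{z\in J_{\mathrm M}}\lambda_t(z)$. For a filter started from $\theta$ and observations $(t_j,z_j)_{j\le k}$ on $(0,t]$, the path density is
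\begin{multline}\label{eq:path}
\prod_{j\le k}\lambda_{t_j}(z_j)\,\exp\Big(-\int_0^t\sum_z\lambda_s(z)\dd s\Big)\\
=\big\langle\theta\,\tilde q(z_1,t_1)\cdots\tilde q(z_k,t_k-t_{k-1}),S(t-t_k)\big\rangle .
\end{multline}

\subsection{The cost of a restart}
At time $R_n$ the true state is $o$, but the filter gives it only some probability $p_n$. Resetting the filter to $o$ changes $Z$ by the \emph{defect}
\[
\Delta_n(t)=Z_{R_n+t}-Z_{R_n}-Z^{[n]}_t,\qquad t\ge0 .
\]
Set $\Delta_n(t)=0$ for $t<0$ and $\Delta_n^*=\sup_t|\Delta_n(t)|$. The two filters need not approach each other. Nevertheless the defect stays bounded for all time.

\begin{theorem}\label{thm:restart}
Let $Z=A$ for any coarse-graining, and let $n\ge1$.
\begin{enumerate}[(a)]
\item $\Delta_n(t)$ has a finite limit $\Delta_n(\infty)$ a.s., and for $x\ge0$
\[
\Prob\big(\Delta_n^*>\ln(1/p_n)+x\mid\mathcal S_{R_n}\big)\le2e^{-x}.
\]
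\item $\E[w(Y_{R_n})/p_n]\le1$ for every probability mass function $w$ on $\mathbb N$.
\item If $\E[\ln L]<\infty$, then $\E[\Delta_n^*]<\infty$ and $0\le-\E[\Delta_n(\infty)]\le\Ent(Y_{R_n})$. Moreover,
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa(t)&:=-\E[\Delta_1(t-R)]\\
&=\E\int_R^{t\vee R}\ell\big(\lambda^{[1]}_{s-R},\lambda_s\big)\dd s
\end{split}
\end{equation}
increases to $\kappa:=-\E[\Delta_1(\infty)]\le\Ent(L)<\infty$.
\end{enumerate}
\end{theorem}

For $Z=\iota$ the defect is the difference of two such defects. In that case we put $\kappa(t)=\kappa^{XY}(t)-\kappa^Y(t)$ and $\kappa=\kappa^{XY}-\kappa^Y$.

\subsection{Evolution equation for history-dependent systems}
We use the following integrability condition.
\begin{itemize}
\item[(I)] $\E[\ln L]<\infty$. If $Z=A$, then in addition either $\pi_o+\E[L]<\infty$ or $\E[M]<\infty$.
\end{itemize}

\begin{proposition}\label{prop:evol}
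Assume (I). Then $\inf_{t\le R}Z_t$ is integrable, and
\[
c:=\E[Z_R]-\kappa\in(-\infty,\infty]
\]
is finite if and only if $\E[M]<\infty$. For all $T\ge0$,
\begin{equation}\label{eq:evol}
\E[Z_T]=(U*g)(T):=\int_{[0,T]}g(T-s)\,U(\mathrm ds),
\end{equation}
where $g(t)=\E[Z_{t\wedge R}]-\kappa(t)$.
\end{proposition}

So $\E[Z_T]$ solves a scalar renewal equation, even if the filter is infinite dimensional.

\section{Limit theorems}\label{sec:limits}
We begin with the first-order behaviour.

\begin{theorem}\label{thm:first}
\begin{enumerate}[(a)]
\item Let $\pi_o<\infty$. For every coarse-graining the limit \eqref{eq:limit} exists in $(-\infty,\infty]$. It is infinite if $\E[L]=\infty$, and otherwise
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\frac1T\int_0^T\E[\phi(\lambda_t)]\dd t=\frac{\E[A_R]-\kappa}{\pi_o},
\end{equation}
with $0\le\kappa\le\Ent(L)$.
\item Under (I), $\E[Z_T]/U(T)\to c$. If $c<\infty$, then also $Z_T/N_T\to c$ a.s., and
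\begin{equation}\label{eq:bias}
\big|\E[Z_{R_n}]-nc\big|\le\Ent(Y_{R_n}),\qquad n\ge1 .
\end{equation}
\item Assume (I) and $c<\infty$, and let $\Prob(R>t)$ vary regularly with index $-\beta$, $0<\beta<1$. Then
\[
U(T)\sim\big(\Gamma(1+\beta)\Gamma(1-\beta)\Prob(R>T)\big)^{-1},
\]
and $Z_T/U(T)$ converges in distribution to $c$ times a Mittag-Leffler variable of order $\beta$ and mean one.
\end{enumerate}
\end{theorem}

For a fully observed process the correction $\kappa$ vanishes and \eqref{eq:main} becomes explicit. As in \cite{gehri}, let $\pi_y$ be the mean recurrence time of $y$, $\sigma_{yz}$ a holding time with density $q_{yz}/P_{yz}$, and $h$ the differential entropy.

\begin{corollary}\label{cor:mrp}
Let $\Pi=\mathrm{id}$ and $J=\{z\}$. Let $\zeta_0$ be any fixed state. If $z$ has finitely many predecessors, $\zeta_0$ may instead be random and observed. If $\pi_z<\infty$, then \eqref{eq:limit} equals
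\begin{equation}\label{eq:mrp}
\sum_{y\in E}\frac{P_{yz}}{\pi_y}\Big(\ln P_{yz}-h(\sigma_{yz})-\E[\ln S_y(\sigma_{yz})]\Big),
\end{equation}
which may be $+\infty$. If $\pi_z=\infty$, $z$ has finitely many predecessors and the $q_{yz}$ are essentially bounded, then \eqref{eq:limit} is zero.
\end{corollary}

Either regularity condition of \cite[Thm.~4]{gehri} implies essential boundedness, so that theorem is included.\footnote{We use the form derived in its proof. The printed statement has $+h(\sigma_{yz})$ and $S_z$ in place of $-h(\sigma_{yz})$ and $S_y$.} In the positive recurrent case with a fixed initial state, its conditions on the densities and on the predecessors can both be dropped.

The next result identifies the constant term.

\begin{theorem}\label{thm:second}
Let $\E[L]$, $\E[R^2]$ and $\E[(1+R)M]$ be finite. Then $g-c$ is integrable, and as $T\to\infty$
\[
\E[Z_T]=\frac{cT}{\pi_o}+\frac{c\,\E[R^2]}{2\pi_o^2}+\frac1{\pi_o}\int_0^\infty\!\big(g(t)-c\big)\dd t+o(1).
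\]
\end{theorem}

Finally, a single cycle decides whether the fluctuations are Gaussian of order $\sqrt T$.

\begin{theorem}\label{thm:clt}
Let $\pi_o$, $\E[L]$ and $c$ be finite. Put $\gamma=c/\pi_o$ and $\eta=Z_R-\gamma R-\kappa$, so that $\E[\eta]=0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $(Z_T-\gamma T)/\sqrt T$ is bounded in probability as $T\to\infty$.
\item $(Z_T-\gamma T)/\sqrt T$ converges in distribution to $\mathcal N(0,v)$ for some $v\in[0,\infty)$.
\item $\E[\eta^2]<\infty$.
\end{enumerate}
In this case
\begin{equation}\label{eq:disp}
v=\lim_{j\to\infty}\frac{\operatorname{Var}\big(Z_{R_{2^j}}-\gamma R_{2^j}\big)}{2^j\pi_o}.
\end{equation}
If instead the i.i.d.\ sums $b_n^{-1}\sum_{k<n}\eta^{[k]}$ converge in distribution to a non-degenerate stable law of index in $(1,2)$, then $(Z_T-\gamma T)/b_{\lfloor T/\pi_o\rfloor}$ converges to the same law.
\end{theorem}

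The variables $M$ and $\eta$ involve the filter. Appendix~\ref{app:notes} gives sufficient moment conditions in terms of the kernel alone. In particular, Theorem~\ref{thm:second} and the CLT hold for every coarse-graining of a finite MrP with bounded densities and holding times of finite variance.

\section{Mutual information}\label{sec:MI}
Let the channel have no feedback, let $\E[\ln L]<\infty$, and take $Z=\iota$. By \eqref{eq:MI} and Theorem~\ref{thm:first}(b),
\[
\frac{\I(X_{[0,T]};Y_{[0,T]})}{U(T)}\to c=\E[\iota_R]-\kappa^{XY}+\kappa^Y .
\]
If $\pi_o<\infty$, the MIR therefore exists and equals $\IR=c/\pi_o\in[0,\infty]$. This holds even when both limits \eqref{eq:limit} are infinite, so that their difference is undefined.

Now let $\pi_o$, $\E[L]$ and $\IR$ be finite. A positive integer variable with mean $m$ has entropy at most $1+\ln m$, so \eqref{eq:bias} gives
\[
\Big|\IR-\frac{\E[\iota_{R_n}]}{n\pi_o}\Big|\le\frac{1+\ln(n\E[L])}{n\pi_o}.
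\]
This bounds the bias of a simulation over $n$ cycles without any knowledge of the memory of the filter.

When Theorem~\ref{thm:clt}(iii) holds, $v$ is the dispersion of the channel under the given input. Shannon's random coding bound \cite{ppv} provides a code with $m$ words and average error at most $\Prob(\iota_T\le\ln m+x)+e^{-x}$. Taking $x=T^{1/4}$ shows that any error level $\varepsilon\in(0,1)$ is achievable with
\[
\ln m\ge\IR\,T+\sqrt{vT}\,\Phi^{-1}(\varepsilon)-o(\sqrt T),
\]
where $\Phi$ is the standard normal distribution function. If $J=\{o\}$, as for the renewal outputs in \cite{gehri}, all defects vanish and $v=\operatorname{Var}(\iota_R-\IR R)/\pi_o$.

\section{Application -- Leaky Promoter with Slow Reactivation}\label{sec:app}
Let $X$ indicate whether a promoter is active, and let $Y$ count transcripts. These are produced at rate $a_1$ in the active state and at rate $a_0\in(0,a_1)$ otherwise. The active promoter switches off at rate $k_{\mathrm{off}}$. It then enters repressed conformation $j$ with probability $w_j>0$, and returns from there at rate $k_j>0$. An inactive period thus has survival function $S_{\mathrm{off}}(t)=\sum_jw_je^{-k_jt}$. We let $o$ be a transcription event of the active promoter.

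With one conformation this is the leaky model in the appendix of \cite{gehri}. It is a finite Markov system, so Theorem~\ref{thm:second} and the CLT apply. With infinitely many conformations the inactive periods can be heavy-tailed. For example, $w_j\propto j^{-1-\beta}$ and $k_j=1/j$ give a tail of order $t^{-\beta}$.

\begin{proposition}\label{prop:app}
Let $S_{\mathrm{off}}$ vary regularly with index $-\beta<0$, and let $Z=\iota$. Then $0<c<\infty$.
\begin{enumerate}[(a)]
\item If $\beta<1$, then
\[
\I(X_{[0,T]};Y_{[0,T]})\sim\frac{c\,a_1/k_{\mathrm{off}}}{\Gamma(1+\beta)\Gamma(1-\beta)S_{\mathrm{off}}(T)},
\]
and $\iota_T/\E[\iota_T]$ has a Mittag-Leffler limit law.
\item If $1<\beta<2$, then $\IR>0$, the CLT fails, and $\iota_T-\IR T$, suitably scaled, has a $\beta$-stable limit law.
\item If $\beta>2$, then $\I(X_{[0,T]};Y_{[0,T]})-\IR T$ converges and the CLT holds.
\end{enumerate}
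\end{proposition}

Theorem~\ref{thm:second} and the CLT also apply to the mass-action network $\emptyset\rightleftharpoons X$, $X\to X+Y$ with arbitrary positive rate constants. Here the output intensity is unbounded and the hidden state space is infinite (Appendix~\ref{app:scenario}).

\section{Conclusion}
The log-likelihood of a coarse-grained MrP is additive across hidden renewals, up to a defect that is bounded for all future times. This extends the limit theorem of \cite{gehri} to history-dependent marginal systems and removes its regularity conditions. Under the stated moment conditions it also yields the constant term and the fluctuations. In the history-dependent case the constants are expectations along the filter, and we do not obtain closed forms for them. Fluctuations of the full information density under feedback remain open.

\appendix
\subsection{Notes on practical issues}\label{app:notes}
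\subsubsection{Checking the moment conditions}
Let $\lambda^{\mathcal S}$ be the intensity of $Y$ under full observation. It is a hazard rate of the kernel and requires no filtering. Put
\[
G=\sum_{k=1}^L\Big(1+\ln^+\lambda^{\mathcal S}_{s_k}+2\ln(1+s_k-s_{k-1})\Big).
\]

\begin{proposition}\label{prop:check}
For $Z=A$ and for $Z=\iota$, all moments of $(M-G)^+$ are finite. Hence $\E[G]<\infty$ implies (I) and $c<\infty$. If $\E[G^2+R^2]<\infty$, then Theorem~\ref{thm:second} and the CLT apply.
\end{proposition}

\begin{IEEEproof}
Apply Lemma~\ref{lem:exp} to $Y$ in the filtration $\mathcal S$, with test intensity $\lambda$. This gives $A_t\le A^{\mathcal S}_t+e_1$ for all $t$, where $e_1\ge0$ and $\Prob(e_1>x)\le e^{-x}$. So for $t\le R$,
\[
A_t\le\sum_{k=1}^L(1+\ln^+\lambda^{\mathcal S}_{s_k})+e_1 .
\]
Apply it next in $\mathcal F^{\mathrm M}$, with $\mu_t=1/(1+t-s_{k-1})$ on $(s_{k-1},s_k]$. For $t\le R$ this gives
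\[
A_t\ge-2\sum_{k=1}^L\ln(1+s_k-s_{k-1})-e_2,
\]
where $e_2$ obeys the same tail bound. For $\iota$, combine the upper bound for one coarse-graining with the lower bound for the other. Finally, $L\le G$.
\end{IEEEproof}

If $E$ is finite, the number of transitions per cycle has a geometric tail. If the densities are also bounded, $\ln^+\lambda^{\mathcal S}$ at the end of a sojourn is at most a constant plus the negative logarithm of the survival function there. The latter is a unit exponential variable. The last terms of $G$ sum to at most $2R$. Holding times of finite variance therefore give $\E[G^2+R^2]<\infty$.

\subsubsection{Other initial conditions}
Let $\zeta_0$ have any law, start the filters from this law, and let $R_*$ be the time of the first transition into $o$. The proof of Theorem~\ref{thm:restart} applies unchanged at $R_*$. Thus
\[
Z_T=Z_{T\wedge R_*}+\Delta_*(T-R_*)+Z'_{(T-R_*)^+},
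\]
where $Z'$ is started at $o$ and is independent of $R_*$. The first two terms are a.s.\ bounded in $T$, so all almost sure and distributional limits carry over. If $\ln Y_{R_*}$ and $\sup_{t\le R_*}|Z_t|$ are integrable, these two terms are also bounded in mean. The limits of expectations in Theorem~\ref{thm:first} then carry over as well, since $U(T-a)/U(T)\to1$ for every $a$.

\subsection{Proofs}
We use the following facts from renewal theory \cite[Ch.~V]{asmussen}. First, $U(T)/T\to1/\pi_o$ and $N_T/T\to1/\pi_o$ a.s. Second, $U$ gives mass at most $U(a)$ to any interval of length $a$. Hence $U(T-a)/U(T)\to1$, and for non-increasing $b\ge0$
\begin{equation}\label{eq:Ub}
(U*b)(T)\le U(1)\Big(b(0)+\int_0^\infty b(t)\dd t\Big).
\end{equation}
Third, $R$ has a density, so $(U*b)(T)\to\pi_o^{-1}\int_0^\infty b(t)\dd t$ for d.R.i.\ $b$ (key renewal theorem). Fourth, if $\E[R^2]<\infty$, then
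\begin{equation}\label{eq:U2}
U(T)=T/\pi_o+\E[R^2]/(2\pi_o^2)+o(1).
\end{equation}
We abbreviate $N=N_T$ and write $K$ for finite constants.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:restart}]
(a) Take $R_n$ as the time origin. Write $\lambda'$ for $\lambda^{[n]}$ and $\lambda$ for the intensities of the continued filter. Let $\mathcal G$ be generated by $\mathcal S_{R_n}$ and the later observations. The later trajectory is independent of $\mathcal S_{R_n}$, so the $\mathcal G$-intensities are the $\lambda'(z)$. The $\lambda(z)$ are $\mathcal G$-predictable. By \eqref{eq:A},
\begin{equation}\label{eq:defect}
\Delta_n(t)=\int_0^t\ln\frac{\lambda_s}{\lambda'_s}\dd Y_s+\int_0^t(\lambda'_s-\lambda_s)\dd s .
\end{equation}
Lemma~\ref{lem:exp}, applied to $Y$ alone, shows that $e^{\Delta_n}$ is a non-negative supermartingale.

For a lower bound, let $\Lambda_t$ be the ratio of the path densities \eqref{eq:path} of the continued and the restarted filter. The right side of \eqref{eq:path} is linear in $\theta$ with non-negative coefficients. The continued filter starts with mass $p_n$ on $o$, so $\Lambda_t\ge p_n$. Define
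\[
\mu_s(z)=\begin{cases}\lambda_s(z)\lambda'_s/\lambda_s,&z\in J_{\mathrm M},\\ \lambda_s(z),&z\notin J_{\mathrm M},\end{cases}
\]
where the first line is zero if $\lambda_s=0$. Form $\mathcal E(\mu)$ with respect to the intensities $\lambda'(z)$. Its jump factors are those of $\Lambda e^{-\Delta_n}$. Its exponential factor is at least that of $\Lambda e^{-\Delta_n}$, because $\sum_{z\in J_{\mathrm M}}\mu_s(z)\le\lambda'_s$. Therefore
\begin{equation}\label{eq:lower}
p_ne^{-\Delta_n(t)}\le\Lambda_te^{-\Delta_n(t)}\le\mathcal E_t(\mu).
\end{equation}
The maximal inequalities for $e^{\Delta_n}$ and $\mathcal E(\mu)$ give the tail bound. Also $e^{\Delta_n(t)}$ converges. Its limit is positive by \eqref{eq:lower}, since $p_n>0$ a.s., as shown next.

(b) Let $\chi_k$ indicate that the $k$-th arrival enters $o$. Then $r_k=\E[\chi_k\mid\mathcal F^{\mathrm M}_{s_k}]$ is the mass that the filter gives to $o$ at time $s_k$, and $r_k>0$ a.s.\ on $\{\chi_k=1\}$. On $\{Y_{R_n}=k\}$ we have $\chi_k=1$ and $p_n=r_k$. Hence, with $0/0=0$,
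\[
\E[w(Y_{R_n})/p_n]\le\sum_kw(k)\,\E[\chi_k/r_k]\le1 .
\]

(c) Take $w(k)=1/(k(k+1))$. Markov's inequality and (a) give
\begin{equation}\label{eq:tail1}
\Prob\big(\Delta_n^*>\ln(2Y_{R_n}^2)+2x\big)\le3e^{-x}.
\end{equation}
Now $Y_{R_n}$ is a sum of $n$ copies of $L$, so $\E[\ln Y_{R_n}]<\infty$. Thus $\E[\Delta_n^*]<\infty$, and $\Ent(Y_{R_n})\le-\E[\ln w(Y_{R_n})]<\infty$.

Let $u\in[0,\infty]$ be $\mathcal G_0$-measurable, and let $\rho$ be the minimum of $u$ and the $k$-th arrival time after the origin. The jumps of $\Delta_n$ are bounded by $2\Delta_n^*$. So the first integral in \eqref{eq:defect} has integrable variation on $[0,\rho]$, and its mean is unchanged when $\mathrm dY_s$ is replaced by $\lambda'_s\,\mathrm ds$. Therefore
\[
-\E[\Delta_n(\rho)]=\E\int_0^\rho\ell(\lambda'_s,\lambda_s)\dd s .
\]
Let $k\to\infty$, using dominated convergence on the left and monotone convergence on the right. The choice $n=1$, $u=(t-R)^+$ gives \eqref{eq:kappa}. The choice $u=\infty$ gives $-\E[\Delta_n(\infty)]\ge0$ and $\kappa(t)\uparrow\kappa$. Finally, \eqref{eq:lower}, Fatou's lemma and (b) yield
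\[
\E\big[w(Y_{R_n})e^{-\Delta_n(\infty)}\big]\le1
\]
for every $w$. Take for $w$ the law of $Y_{R_n}$ and apply Jensen's inequality.
\end{IEEEproof}

If $\E[L]<\infty$, then \eqref{eq:tail1} and Markov's inequality for $Y_{R_n}$ give
\begin{equation}\label{eq:tail2}
\Prob\big(\Delta_n^*>\ln(2n^2\E[L]^2)+4x\big)\le4e^{-x}.
\end{equation}
For $Z=\iota$ the same holds with the threshold and the right side doubled.

\begin{IEEEproof}[Proof of Prop.~\ref{prop:evol}]
Put $\tilde Z=\iota$ if $Z=\iota$, and $\tilde Z_t=A_t-Y_t+t$ if $Z=A$. In both cases
\[
\tilde Z_t=\int_0^t\ln\frac{\lambda_s}{\mu_s}\dd Y_s-\int_0^t(\lambda_s-\mu_s)\dd s,
\]
with $(\lambda,\mu)=(\lambda^{XY},\lambda^Y)$ or with $\mu=1$. By Lemma~\ref{lem:exp}, the variables $e_k=\sup_{t\ge s_k}(\tilde Z_{s_k}-\tilde Z_t)$ satisfy $\Prob(e_k>x)\le e^{-x}$. In particular $\tilde Z\ge-e_0$, so $\inf_{t\le R}Z_t$ is integrable under (I).

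This also justifies $\E[A_T]=\int_0^T\E[\phi(\lambda_t)]\dd t$ without any moment condition. If $\E[Y_T]<\infty$, it follows from the definition of the intensity and $\phi\ge-1/e$. Otherwise both sides are infinite, by $A_T\ge Y_T-T-e_0$ and $\phi(x)\ge x-1$.

On $[s_k,s_{k+1})$ the process $\tilde Z$ rises by at most $e'_k=\int_{s_k}^{s_{k+1}}\mu_s\dd s$. Hence
\[
\sup_{t\le R}\tilde Z_t\le\tilde Z_R+\max_{k<L}e_k+\max_{k<L}e'_k .
\]
We have
\[
\max_{k<L}e_k\le2\ln L+\sup_{k\ge0}\big(e_k-2\ln(k+1)\big),
\]
and the supremum exceeds $x$ with probability at most $2e^{-x}$. So the first maximum is integrable. If $\mu=1$, the second is at most $R$. If $\mu=\lambda^Y$, Lemma~\ref{lem:exp} in $\mathcal F^Y$, with test intensity zero after $s_k$, gives $\Prob(e'_k>x)\le e^{-x}$, and the same argument applies. Thus, under (I), $\E[Z_R]<\infty$ implies $\E[M]<\infty$. The converse is clear.

Let $f(t)=Z_{t\wedge R}+\Delta_1(t-R)$, so that $\E[f(t)]=g(t)$. Then $Z_t=f(t)$ for $t<R$ and $Z_t=f(t)+Z^{[1]}_{t-R}$ for $t\ge R$. Iteration gives
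\begin{equation}\label{eq:tele}
Z_T=\sum_{k=0}^{N}f^{[k]}(T-R_k).
\end{equation}
The function $f^{[k]}$ is independent of $R_k$, the infimum of $f$ is integrable, and $U(T)<\infty$. We may therefore take expectations term by term, which gives \eqref{eq:evol}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:first}]
(b) The function $g$ is bounded below. If $c<\infty$, it is bounded and tends to $c$ by dominated convergence. If $c=\infty$, it tends to $\infty$ by Fatou's lemma. For fixed $a$, the share of $(T-a,T]$ in the mass $U(T)$ tends to zero. So \eqref{eq:evol} gives $\E[Z_T]/U(T)\to c$.

Let $c<\infty$ and $\xi=Z_R+\Delta_1(\infty)$, so that $\E[\xi]=c$. For $t\ge R_n$, telescoping gives
\begin{multline}\label{eq:cocycle}
Z_{R_n}+\Delta_n(t-R_n)\\
=\sum_{k<n}\Big((Z_R)^{[k]}+\Delta_1^{[k]}(t-R_{k+1})\Big),
\end{multline}
since both sides equal $Z_t-Z^{[n]}_{t-R_n}$. Let $t\to\infty$ and take means. Then $\E[Z_{R_n}]-nc=-\E[\Delta_n(\infty)]$. By Theorem~\ref{thm:restart}(c), this is a number in $[0,\Ent(Y_{R_n})]$ or a difference of two such numbers. This proves \eqref{eq:bias}.

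Put $\varepsilon_j=\sup_{t\ge R_j-R_1}|\Delta_1(t)-\Delta_1(\infty)|$. These variables decrease to zero and are bounded by $2\Delta_1^*$. By \eqref{eq:tele},
\[
\Big|Z_T-\sum_{k<N}\xi^{[k]}\Big|\le M^{[N]}+\sum_{k<N}\varepsilon_{N-k}^{[k]} .
\]
The shift by one cycle is measure preserving and ergodic. By Birkhoff's theorem, $n^{-1}\sum_{k<n}\xi^{[k]}\to c$ a.s., and $M^{[n]}$ and $(\Delta_1^*)^{[n]}$ are $o(n)$ a.s. For fixed $j$, the last $j$ terms on the right are therefore $o(N)$, and each earlier term is at most $\varepsilon_j^{[k]}$. So the right side divided by $N$ has upper limit at most $\E[\varepsilon_j]$. Letting $j\to\infty$ gives $Z_T/N\to c$ a.s.

(a) If $\E[L]<\infty$, use (b) and $U(T)/T\to1/\pi_o$. Otherwise $Y_T/T\to\infty$ a.s.\ by the strong law, so $\E[Y_T]/T\to\infty$. Since $\phi(x)\ge x-1$, the limit is infinite.

(c) The stated asymptotics of $U$ and the Mittag-Leffler limit of $N_T/U(T)$ are classical \cite[Ch.~8]{bgt}. Combine them with $Z_T/N_T\to c$.
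\end{IEEEproof}

\begin{IEEEproof}[Proof of Cor.~\ref{cor:mrp}]
Take $o=z$. Then $L=1$ and $\kappa=0$. Let $\alpha_y<\infty$ be the mean number of sojourns in $y$ per cycle. Put
\[
\psi_y=\int_0^\infty q_{yz}(t)\ln\frac{q_{yz}(t)}{S_y(t)}\dd t,
\]
define $\psi_y^+$ likewise with $\ln^+$, and let $\Psi^+=\sum_y\alpha_y\psi_y^+$.

Let $\pi_z<\infty$ and $\zeta_0=z$. Since $R$ is now an observed stopping time,
\[
\E[A_R]=\E\int_0^R\phi(\lambda_t)\dd t=\sum_y\alpha_y\psi_y ,
\]
and the negative part is at most $\pi_z/e$. Using $\alpha_y=\pi_z/\pi_y$ \cite{cinlar} and expanding the logarithm turns \eqref{eq:main} into \eqref{eq:mrp}. The value is finite exactly when $\Psi^+<\infty$.

For another start, split the integral in \eqref{eq:limit} at $s_1$. The part before $s_1$ is at least $-\E[T\wedge s_1]/e=o(T)$. It is at most $\sum_yn_y\psi_y^+$, where $n_y$ is the mean number of sojourns in $y$ before $s_1$. Always $n_yP_{yz}\le1$. For a fixed initial state we also have $n_y\le K\alpha_y$, because a cycle visits that state with positive probability. So under either assumption on $\zeta_0$, this part is $o(T)$ when $\Psi^+<\infty$. After $s_1$ the process is started at $z$. That part, divided by $T$, converges to \eqref{eq:mrp}, by dominated convergence if $\Psi^+<\infty$ and by Fatou's lemma otherwise.

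Under the assumptions for $\pi_z=\infty$ we have $\psi_y^+\le\ln^+\|q_{yz}\|_\infty+1$, so $\Psi^+<\infty$. The integral in \eqref{eq:limit} is then at most $K+\Psi^+U(T)=o(T)$. By Jensen's inequality it is at least $T\phi(\E[Y_T]/T)$, which is $o(T)$ because $\E[Y_T]\le U(T)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:second}]
We first show, for a single coarse-graining, that the non-increasing function $\bar\kappa(t)=\kappa-\kappa(t)$ is integrable. This step involves only the defects, and no moments of $A$. By the definition of $\kappa(t)$,
\[
(U*\bar\kappa)(T)=\E\sum_{k=0}^N\Big(\Delta_1^{[k]}(T-R_{k+1})-\Delta_1^{[k]}(\infty)\Big).
\]
By \eqref{eq:cocycle}, the terms with $k<N$ sum to $\Delta_N(T-R_N)-\Delta_N(\infty)$, where $\Delta_0=0$. Hence
\begin{equation}\label{eq:two}
(U*\bar\kappa)(T)\le2\E[\Delta_N^*]+\E\big[(\Delta_1^*)^{[N]}\big].
\end{equation}
The last term is $(U*b)(T)$ with $b(t)=\E[\Delta_1^*;R>t]$. It is bounded in $T$ by \eqref{eq:Ub}, since $R$ and, by \eqref{eq:tail2}, $\Delta_1^*$ are square integrable.

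Put $\bar F(t)=\Prob(R>t)$. Theorem~\ref{thm:restart}(a) and H\"older's inequality, conditionally on $\mathcal S_{R_n}$, give
\begin{multline*}
\E[\Delta_N^*]\le\E\sum_{n\ge1,\,R_n\le T}\bar F(T-R_n)\ln\frac1{p_n}\\
+K\,(U*\bar F^{3/4})(T).
\end{multline*}
The second term is bounded by \eqref{eq:Ub}, because $\bar F(t)=O(t^{-2})$. We rewrite the first as a sum over arrivals, in the notation of the proof of Theorem~\ref{thm:restart}(b). Conditioning on $\mathcal F^{\mathrm M}_{s_k}$ replaces $\chi_k$ by $r_k$, so this term equals
\[
\E\!\sum_{0<s_k\le T}\!\bar F(T-s_k)\,r_k\ln\frac1{r_k}\le\frac1e\,\E\int_0^T\!\bar F(T-s)\dd Y_s .
\]
The mean measure of $Y$ is the convolution of $U$ with the mean measure of the arrivals in the first cycle, which has mass $\E[L]$. Since $U*\bar F=1$, the last expression is at most $\E[L]/e$.

So \eqref{eq:two} is bounded in $T$. The key renewal theorem, applied to the restrictions of $\bar\kappa$ to bounded intervals, now shows that $\int_0^\infty\bar\kappa(t)\dd t<\infty$. Being monotone, $\bar\kappa$ is d.R.i. For $Z=\iota$ it is a difference of two such functions.

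Finally, $g(t)-c=\E[Z_{t\wedge R}-Z_R]+\bar\kappa(t)$. The first summand is right-continuous with left limits. It is dominated by the non-increasing integrable function $2\E[M;R>t]$, so it is d.R.i.\ too. Write \eqref{eq:evol} as $\E[Z_T]=cU(T)+(U*(g-c))(T)$, and apply \eqref{eq:U2} and the key renewal theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:clt}]
Define
\[
B_n=Z_{R_n}-\gamma R_n,\qquad \Sigma_n=\sum_{k<n}\eta^{[k]},\qquad C_n=B_n-\Sigma_n .
\]
Then $C_1=\kappa$, $\E[C_n]=O(\ln(n+1))$ by \eqref{eq:bias}, and
\begin{equation}\label{eq:split}
C_{n+k}=C_n+C_k^{[n]}+\Delta_n(R_{n+k}-R_n).
\end{equation}

\emph{Step 1: the accumulated defect is of order $\sqrt n$.} Let $D_j$ be the last term of \eqref{eq:split} for $n=k=2^j$. It depends only on the first $2^{j+1}$ cycles, and $\|D_j\|_2\le K(j+1)$ by \eqref{eq:tail2}. Thus
\[
W_j(n)=\sum_{0\le l<\lfloor n/2^{j+1}\rfloor}\Big(D_j^{[l2^{j+1}]}-\E[D_j]\Big)
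\]
is a sum of centered i.i.d.\ variables. Doob's inequality gives
\begin{equation}\label{eq:doob}
\Big\|\max_{k\le n}|W_j(k)|\Big\|_2\le K(j+1)2^{-j/2}\sqrt n .
\end{equation}

Use \eqref{eq:split} to split off, one after another, the blocks of cycles given by the binary expansion of $n$, longest first. Then halve each block repeatedly down to single cycles. The halvings produce each uncentered summand of each $W_j(n)$ exactly once, and the single cycles contribute $n\kappa$. The initial splits contribute at most
\[
\log_2(n)\,\max\big\{(\Delta^*_{2^j})^{[k]}\;\big|\;2^j\le n,\ k\le n\big\}
\]
in absolute value. This bound is non-decreasing in $n$, and its mean is $O(\ln^2n)$ by \eqref{eq:tail2} and a union bound. Subtracting expectations, we obtain
\begin{equation}\label{eq:dyadic}
\E\max_{k\le n}\Big|C_k-\sum_{j\ge0}W_j(k)\Big|=O(\ln^2n).
\end{equation}
With \eqref{eq:doob} this gives $\E\max_{k\le n}|C_k|=O(\sqrt n)$. Since $N/T\to1/\pi_o$ a.s., $C_N/\sqrt T$ is bounded in probability.

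\emph{Step 2: the incomplete cycle is negligible.} With $M'=M+|\gamma|R$,
\[
|Z_T-\gamma T-B_N|\le(M')^{[N]}+\Delta_N^* .
\]
By \eqref{eq:Ub}, $\Prob((M')^{[N]}>x)\le U(1)\,\E[1+R;M'>x]$, which tends to zero as $x\to\infty$, uniformly in $T$. By \eqref{eq:tail2} and the Borel--Cantelli lemma, $\Delta_n^*=O(\ln n)$ a.s. Therefore
\begin{equation}\label{eq:rep}
Z_T-\gamma T=B_N+o_{\Prob}(\sqrt T)=\Sigma_N+O_{\Prob}(\sqrt T).
\end{equation}

\emph{Step 3: (iii) implies (ii).} For fixed $m$ let $B^{(m)}_n=\Sigma_n+\sum_{j<m}W_j(n)$. Along the multiples of $2^m$ this is a random walk with steps distributed as $B_{2^m}-\E[B_{2^m}]$. Its maximal deviations within the blocks are i.i.d.\ and square integrable, so the largest of the first $n$ is $o_{\Prob}(\sqrt n)$. By Donsker's theorem, $(n^{-1/2}B^{(m)}_{\lfloor nt\rfloor})_{t\ge0}$ converges to a Brownian motion with variance $v_m=2^{-m}\operatorname{Var}(B_{2^m})$.

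The variable $B_{2^{m+1}}-D_m$ is a sum of two independent copies of $B_{2^m}$. Hence
\[
\big|\sqrt{v_{m+1}}-\sqrt{v_m}\big|\le2^{-(m+1)/2}\|D_m\|_2 ,
\]
and $v_m$ has a finite limit $v_\infty$. By \eqref{eq:doob} and \eqref{eq:dyadic},
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\,n^{-1/2}\,\E\max_{k\le n}\big|B_k-B^{(m)}_k\big|=0 .
\]
So $(n^{-1/2}B_{\lfloor nt\rfloor})_{t\ge0}$ converges to a Brownian motion with variance $v_\infty$ \cite[Thm.~3.2]{billingsley}. The limit is continuous and $N/T\to1/\pi_o$. Hence $B_N/\sqrt T$ converges to $\mathcal N(0,v_\infty/\pi_o)$. With \eqref{eq:rep} this proves (ii) and \eqref{eq:disp}. Clearly (ii) implies (i).

\emph{Step 4: (i) implies (iii).} By \eqref{eq:rep}, $\Sigma_{N_T}/\sqrt T$ is bounded in probability. Let $T_\varepsilon$ be an independent exponential time with rate $\varepsilon$, and put $V_\varepsilon=\sqrt\varepsilon\,\Sigma_{N_{T_\varepsilon}}$. Then $V_\varepsilon$ is bounded in probability as $\varepsilon\downarrow0$. So there is $u>0$ with $|\E[e^{iuV_\varepsilon}]|\ge1/2$ for all small $\varepsilon$. Summing over the value of $N_{T_\varepsilon}$ gives
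\[
\E[e^{iuV_\varepsilon}]=\frac{1-\E[e^{-\varepsilon R}]}{1-\E[e^{iu\sqrt\varepsilon\eta-\varepsilon R}]} .
\]
The numerator is at most $\varepsilon\pi_o$, so the denominator has modulus at most $2\varepsilon\pi_o$. Taking its real part,
\[
\E\big[e^{-\varepsilon R}\big(1-\cos(u\sqrt\varepsilon\,\eta)\big)\big]\le2\varepsilon\pi_o .
\]
Divide by $\varepsilon$. Fatou's lemma gives $u^2\E[\eta^2]\le4\pi_o$.

\emph{Step 5: the stable case.} Here $b_n$ varies regularly with index greater than $1/2$, so the remainder in \eqref{eq:rep} is negligible. The processes $(b_n^{-1}\Sigma_{\lfloor nt\rfloor})_{t\ge0}$ converge in the Skorokhod topology to a stable L\'evy process \cite[Sec.~4.5]{whitt}, which is a.s.\ continuous at $t=1$. Since $N/\lfloor T/\pi_o\rfloor\to1$ a.s., the claim follows.
\end{IEEEproof}

\subsection{Application scenario}\label{app:scenario}
\begin{IEEEproof}[Proof of Prop.~\ref{prop:app}]
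The state consists of the conformation and a flag that tells whether the last transition was a transcription. Given $X$, the output is a Poisson process whose rate does not depend on $j$, so there is no feedback.

A cycle consists of active time, exponential with rate $a_1$ in total, and a geometric number of independent inactive periods. This number has mean $k_{\mathrm{off}}/a_1$. The standard tail formula for geometric sums of regularly varying variables \cite[Ch.~X]{asmussen} gives
\begin{equation}\label{eq:Rtail}
\Prob(R>t)\sim(k_{\mathrm{off}}/a_1)\,S_{\mathrm{off}}(t).
\end{equation}
Given the durations in the cycle, $L-1$ is Poisson with mean at most $a_0R$. Hence $\E[\ln L]\le\E[\ln(1+a_0R)]<\infty$, and $\E[L]<\infty$ if $\beta>1$.

Relative to a Poisson process of rate $a_0$, the density of an output path $y$ on $[0,t]$, given an input path $x$, is
\[
\Lambda_t(x,y)=(a_1/a_0)^{\nu}e^{-(a_1-a_0)u}.
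\]
Here $u$ is the active time of $x$, and $\nu$ is the number of arrivals of $y$ during it. Thus $e^{\iota_t}=\Lambda_t(X,Y)/\E'[\Lambda_t(X',Y)]$, where $\E'$ averages over an independent copy $X'$ of the input. For $t\le R$ the numerator is at most $a_1/a_0$. In the denominator we keep only those $X'$ whose first inactive period exceeds $t$. This gives
\[
\E'[\Lambda_t(X',Y)]\ge\frac{k_{\mathrm{off}}}{k_{\mathrm{off}}+a_1-a_0}\,S_{\mathrm{off}}(t).
\]
So $\sup_{t\le R}\iota_t\le K(1+\ln(1+R))$. Also $\iota\ge-e_0$, as in the proof of Proposition~\ref{prop:evol}. All moments of $M$ are therefore finite, and $c<\infty$.

The pair $(X,Y)$ reveals $R$. So $\kappa^{XY}=0$, and $\E[\iota_R]\ge0$ by optional stopping for $e^{-\iota}$ and Jensen's inequality. By Bayes' formula with $\Lambda_t$, the intensity $\lambda^Y$ is continuous between arrivals. Its right limit at $R$ is $p_1a_1+(1-p_1)a_0$, where $p_1<1$ because $a_0>0$. The restarted intensity begins at $a_1$. Hence $\kappa^Y>0$ by \eqref{eq:kappa}, and $c>0$.

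Part (a) now follows from \eqref{eq:Rtail} and Theorem~\ref{thm:first}(b),(c). In part (b), $\eta=\iota_R-\IR R-\kappa$ satisfies $\Prob(\eta<-x)\sim\Prob(R>x/\IR)$, and its right tail decays faster than any power. So $\eta$ has infinite variance and lies in the domain of attraction of a $\beta$-stable law, and Theorem~\ref{thm:clt} applies. In part (c), $R$ and $M$ are square integrable, so Theorems~\ref{thm:second} and \ref{thm:clt} apply.
\end{IEEEproof}

For the network $\emptyset\rightleftharpoons X$, $X\to X+Y$, let the three reaction rates at copy number $x$ be $k_1$, $k_2x$ and $k_3x$. Let $o$ be an arrival at $x=1$. In the embedded chain the copy number changes by at most one per step, and its drift tends to $-k_2/(k_2+k_3)$ as $x\to\infty$. So $e^{\delta x}$ is a geometric Lyapunov function for small $\delta>0$, and the number $n_o$ of transitions per cycle has an exponential moment. Within a cycle, $L\le n_o$ and $\lambda^{\mathcal S}\le k_3(1+n_o)$. Given the embedded chain, the holding times are exponential with rates at least $k_1$. Hence $R$ and $G$ have all moments, and Proposition~\ref{prop:check} applies.
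\end{document}
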